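# Parity-Based Spot-Checking in Peer-Grading Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Occasional comparison with a TA's grade can make careful, honest grading a dominant strategy for peer graders. When unchecked students earn nothing, TA work is known to be minimized by checking each student with a probability that depends only on her own report. We ask how much TA work is needed when all rewards, checked or not, may be chosen freely within the same bounded range. For one assignment, two grades and homogeneous graders with a known noise model, we find the exact optimum for every number of students.

When the maximum reward is large enough relative to the cost of effort, an optimal mechanism takes a vote and consults the TA only if an *odd* number of students dissent. For an even number of noisy students, no other checking rule is optimal. For any fixed panel of at least two students, the workload vanishes with the grading noise, so the factor of improvement over the previous optimum is unbounded.

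Under similar conditions on the reward range, we give three extensions: a 3-approximation for heterogeneous, better-than-chance graders; the cheapest way to deliver a given convex distance penalty on ordered grades to an even number of students; and, for unordered grades with a uniform prior and symmetric noise, the exact optimum under a robust form of dominance.

## 1 Introduction

Peer grading lets a small teaching staff run a large course, provided that students do the grading they are assigned. Peer prediction tries to ensure this by comparing students with one another (Miller et al., 2005; Dasgupta and Ghosh, 2013), but a student then has a reason to work only if her peers do. Comparing students with a trusted TA can make work and honesty a dominant strategy. Since TA time is expensive, the goal is to obtain this guarantee with as few *spot checks* as possible.

Gao et al. (2016) studied mechanisms that spot check with a fixed probability. They found that a large family of peer-prediction rewards for unchecked students does no better than a constant reward. Zarkoob, Fu and Leyton-Brown (2019) allowed the probability to depend on all reports. In their model there are two grades, a checked student earns $R$ if she agrees with the TA, and everyone else earns nothing. Their optimal mechanism looks only at the student's own report. Both results suggest that peers' reports are of no use for obtaining dominant strategies.

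However, each study holds fixed something that the other varies. The first fixes the checking probability, and the second fixes the rewards. We ask what happens when the two are designed together, with rewards confined to $[0,R]$.

Consider two students and two equally likely grades. Give each student $R/2$, except that if they disagree, then with some probability the TA is consulted and all of $R$ goes to the student she agrees with. This amounts to paying each student for her own accuracy minus her partner's. She cannot influence the second term, so her incentives are the same whatever her partner does. Yet the TA never reads an assignment on which the students agree.

This paper determines how far the idea goes.

1. For two grades, we characterize the checking rules that support dominant strategies. They are scaled fractional vertex covers of the hypercube of report profiles.
2. For homogeneous graders, we find the optimal rule in closed form. With four noisy students and a large enough $R$, it must sometimes check a 3–1 split and must never check a 2–2 split.
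3. For heterogeneous graders, computing the optimal workload is #P-hard. We give a 3-approximation when students are at least as accurate as chance and $R$ is large enough.
4. We solve two models with more than two grades, the direction that Zarkoob et al. single out for future work. For ordered grades we optimize over mechanisms that deliver a prescribed score to an even number of students. For symmetric unordered grades we optimize over all mechanisms in which truthfulness is dominant whatever the peers know about the assignment's quality.

Like those of Zarkoob et al., our guarantees concern individual deviations. We show that no mechanism with a very small workload can also deter joint shirking.

Several ingredients come from earlier work. Adding a term that an agent cannot influence is the device of Groves (1973). Calling a referee only when two workers conflict is familiar from outsourced deterministic computation (e.g., Dong et al., 2017). Hartline et al. (2020) optimize bounded scoring rules for effort, and observe that spot checking scales the incentive linearly. Meir et al. (2026) pay a scoring rule in expectation under report-dependent verification, in a setting where each agent is verified separately about her own type. Finally, our covering problem is a relative of the puzzle in which every player must guess her own hat color. Parity is the classical strategy there, and van Uem (2018) treats two unequally likely colors. For an even number of students, our two-grade covering bound is essentially that puzzle, solved once for each true quality. Hat puzzles have also been used to derandomize auctions (Aggarwal et al., 2005).

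Section 2 presents the model, Section 3 derives the optimal mechanism, and Section 4 compares it with alternatives. Sections 5 and 6 treat heterogeneous graders and larger grade sets, and Section 7 concludes.

## 2 Model

An assignment has a hidden quality $q$, drawn from a known full-support distribution on a finite set. Each of $n$ students can pay a cost $c_i>0$ to observe a signal $s_i\in Q$. The TA, if consulted, observes and reports a signal $t\in Q$. Given $q$, all signals are independent and have known distributions. Until Section 6, $Q=\{a,b\}$.

Let $P_l=\Pr[t=l]$, with the grades named so that $P_a\ge P_b$. We assume that each student's signal is positively correlated with the TA's, and define
$$\Delta_i=\operatorname{Cov}(\mathbf 1[s_i=a],\mathbf 1[t=a])>0,\qquad \lambda_i=\frac{c_i}{R\,\Delta_i},$$
where $R$ is the maximum reward. The model is *homogeneous* if the students have a common cost and share one noise model with the TA. We then drop the index $i$ and write $P_{ll'}=\Pr[s_i=l,\,t=l']$.

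**Strategy space.** Students act simultaneously. Each either reports a fixed grade without effort, or pays her cost and reports some function of her signal. She is *truthful* if she pays and reports the signal itself. Her utility is her expected reward minus any cost paid. We write $r\in Q^n$ for a report profile, and $(l,z)$ for the profile in which the student under discussion reports $l$ and the others report $z$.

### 2.1 Spot-checking Mechanisms

**Definition 1 (Mechanism).** A mechanism consults the TA with probability $x(r)$. Student $i$ receives $Y_i(r,t)\in[0,R]$ if the TA is consulted and $Z_i(r)\in[0,R]$ otherwise. We call $x$ the *checking rule*. The *workload* is $\mathrm E[x(s)]$, where $s=(s_1,\dots,s_n)$.

Random rewards can be replaced by their means. The definition therefore includes mechanisms that apply the TA's signal to only some students.

**Definition 2 (DSIC).** A mechanism is *dominant strategy incentive compatible* (DSIC) if truthfulness is optimal for each student against all strategies of the others. It is *robustly DSIC* if this remains so when the others' reports are an arbitrary, possibly randomized, function of $q$.

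By conditional independence, a robustly DSIC mechanism is DSIC. Incentives depend only on the *effective rewards*
$$u_i(r,t)=x(r)Y_i(r,t)+(1-x(r))Z_i(r).$$
For a function $f$ of $t$, let $\operatorname{osc}f=\max f-\min f$.

**Lemma 1.** *Functions $u_i$ are the effective rewards of some mechanism with checking rule $x$ if and only if they take values in $[0,R]$ and $\operatorname{osc}u_i(r,\cdot)\le R\,x(r)$ for all $i$ and $r$.*

*Proof.* Necessity is immediate. For sufficiency, fix $i$ and $r$. If $x=0$, take $Z=u$, which is constant. If $x=1$, take $Y=u$. Otherwise put
$$Z=\min\Big\{R,\ \frac{\min_t u(t)}{1-x}\Big\},\qquad Y(t)=\frac{u(t)-(1-x)Z}{x}\ge0.$$
If $Z=R$, then $Y\le R$ because $u\le R$. Otherwise $Y\le(\operatorname{osc}u)/x\le R$. ∎

### 2.2 Odd-Dissent Rules

**Definition 3 (Odd dissent).** Let $d$ be an odd integer with $-1\le d\le n$. The *provisional grade* is $a$ if at most $d$ students report $b$, and is $b$ otherwise. The *odd-dissent indicator* $y^d(r)$ is $1$ if an odd number of reports differ from the provisional grade, and is $0$ otherwise.

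When $n$ is even, $d$ is irrelevant and $y^d$ is the parity of the number of $b$'s.

## 3 Optimal DSIC Mechanisms

We first restate the benchmark in our notation.

**Theorem 1 (Zarkoob et al., 2019).** *Consider the homogeneous model with binary quality. Suppose that a student earns $R$ if she is checked and agrees with the TA, and earns nothing otherwise. A DSIC mechanism exists if and only if $\lambda P_a\le1$. In that case it is optimal to check a report of $a$ with probability $\lambda P_b$ and a report of $b$ with probability $\lambda P_a$.*

They call this mechanism *personal-report-sensitive* (PRSS). Its workload is
$$W_{\rm PRSS}=\lambda\big(P_a-(P_a-P_b)\Pr[s=(a,\dots,a)]\big)\ \ge\ \lambda P_b .$$

### 3.1 Feasible Checking Rules

With general rewards, only the sum of the two checking probabilities that a student faces matters. Moreover, the split of this sum may vary arbitrarily with her peers' reports.

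**Theorem 2.** *In the two-grade model, homogeneous or not, $x:Q^n\to[0,1]$ is the checking rule of a DSIC mechanism if and only if, for every student $i$, we have $\lambda_iP_a\le1$ and*
$$x(a,z)+x(b,z)\ge\lambda_i\qquad\text{for all }z\in Q^{n-1}.\tag{1}$$
*The mechanism can then be chosen to be robustly DSIC.*

Step 1 of the proof adapts the constraints of Zarkoob et al. for peers who make no effort. Step 2 constructs rewards under which peers do not affect a student's incentives.

*Proof.* **Step 1.** Fix $i$, and let the others report $z$ without effort. Write $J_{ll'}=\Pr[s_i=l,t=l']$, so that $\Delta_i=J_{aa}J_{bb}-J_{ab}J_{ba}$. Define
$$R\alpha=u_i(a,z,a)-u_i(b,z,a),\qquad R\beta=u_i(b,z,b)-u_i(a,z,b).$$
Truthfulness is at least as good as reporting $b$, respectively $a$, without effort exactly when
$$J_{aa}\alpha-J_{ab}\beta\ge c_i/R,\qquad J_{bb}\beta-J_{ba}\alpha\ge c_i/R.\tag{2}$$
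Adding these with weights $(J_{bb},J_{ab})$, and then with weights $(J_{ba},J_{aa})$, gives
$$\alpha\ge\lambda_iP_b,\qquad\beta\ge\lambda_iP_a.\tag{3}$$
Since $\beta\le1$, we get $\lambda_iP_a\le1$. By Lemma 1,
$$R\lambda_i\le R(\alpha+\beta)\le\operatorname{osc}u_i(a,z,\cdot)+\operatorname{osc}u_i(b,z,\cdot)\le R\big(x(a,z)+x(b,z)\big).\tag{4}$$

**Step 2.** Conversely, for each $i$ and $z$ choose $w_a\in[0,x(a,z)]$ and $w_b\in[0,x(b,z)]$ with $w_a+w_b=\lambda_i$. Define $u_i(l,z,t)/R$ by the following table.

| | $t=a$ | $t=b$ |
|---|---|---|
| $l=a$ | $K$ | $K-w_a$ |
| $l=b$ | $K-\lambda_iP_b$ | $K-w_a+\lambda_iP_a$ |

Each diagonal entry exceeds each off-diagonal entry by one of $w_a$, $w_b$, $\lambda_iP_a$ and $\lambda_iP_b$, all of which lie in $[0,1]$. Hence some $K$ places all four entries in $[0,1]$. The rows have oscillations $w_a$ and $w_b$, so Lemma 1 supplies a mechanism.

The difference between the rows does not depend on $z$: we always have $\alpha=\lambda_iP_b$ and $\beta=\lambda_iP_a$. The utility difference between two strategies of student $i$ is therefore the same however $z$ is generated. These values satisfy (2) with equality, so no constant report, with or without effort, beats truthfulness. Observing the signal and inverting it loses $2c_i$. ∎

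As in Theorem 1, dominance here is weak. When $\lambda_iP_a<1$, designing the mechanism for a slightly larger cost makes it strict.

### 3.2 The Optimal Checking Rule

Now assume homogeneity. Let $p_q=\Pr[s_i=b\mid q]$ and $\rho_q=|1-2p_q|$. Let $\pi_k$ be the probability that exactly $k$ students observe $b$. Define
$$F_{-1}=\mathrm E\big[\rho_q^n\,\mathbf 1[p_q\le\tfrac12]\big],\qquad F_k=\pi_k-F_{k-1}\quad(0\le k\le n),$$
and
$$V_n=\frac{1-\mathrm E[\rho_q^n]}{2}+\begin{cases}0&n\text{ even},\\ \min\{F_{-1},F_1,F_3,\dots,F_n\}&n\text{ odd}.\end{cases}$$

**Theorem 3.** *Consider the homogeneous two-grade model with $\lambda P_a\le1$, and let $x_0=\max\{\lambda-1,0\}$. The minimum workload of a DSIC mechanism is $x_0+(\lambda-2x_0)V_n$. It is attained by*
$$x=x_0+(\lambda-2x_0)\,y^d,$$
*where, for odd $n$, $d$ is an odd index minimizing $F_d$. If $n$ is even and $0<p_q<1$ for some $q$, this is the only optimal checking rule.*

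In particular, if $\lambda\le1$, the TA is consulted with probability $\lambda$ when the dissent is odd, and is never consulted otherwise.

*Proof.* **Step 1: reduction to covers.** Call $y:Q^n\to[0,1]$ a *cover* if $y(r)+y(r')\ge1$ whenever $r$ and $r'$ are adjacent, that is, differ in exactly one report. By Theorem 2, we must minimize $\mathrm E[x(s)]$ subject to (1). Note that $\lambda\le2$, because $P_a\ge\frac12$.

Every cover $y$ gives a feasible rule $x=x_0+(\lambda-2x_0)y$. Conversely, let $x$ be feasible.

- If $\lambda\le1$, then $y=\min\{x/\lambda,1\}$ is a cover and $x\ge\lambda y$.
- If $1<\lambda<2$, then (1) and $x\le1$ force $x\ge x_0$, and $y=(x-x_0)/(2-\lambda)$ is a cover.
- If $\lambda=2$, then $x\equiv1$ and there is nothing to prove.

It remains to minimize $\mathrm E[y(s)]$ over covers.

**Step 2: the numbers $F_k$ are nonnegative.** The signals can be generated as follows. Given $q$, each student independently is *sharp* with probability $\rho_q$ and *blurred* otherwise. A sharp student sees $a$ if $p_q\le\frac12$ and sees $b$ otherwise. A blurred student sees a fair coin.

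Let $F'_{-1}$ be the probability that all students are sharp and see $a$. Let $F'_n$ be the probability that all are sharp and see $b$. For $0\le k<n$, let $2F'_k$ be the probability that someone is blurred and that, apart from the first blurred student, exactly $k$ students see $b$.

The first blurred student's signal is a fair coin, so $\pi_k=F'_{k-1}+F'_k$ for $0\le k\le n$. Since $F'_{-1}=F_{-1}$, we have $F'=F$. Thus all $F_k\ge0$, and
$$\sum_{k=0}^{n-1}F_k=\tfrac12\big(1-\mathrm E[\rho_q^n]\big).$$

**Step 3: optimality.** Let $y_k$ be the average of a cover $y$ over the profiles with $k$ reports of $b$. For $0\le k<n$, put $e_k=y_k+y_{k+1}-1$. This is the average slack of the constraints between levels $k$ and $k+1$, so $e_k\ge0$. Put $e_{-1}=y_0$ and $e_n=y_n$. Profiles on one level are equally likely, so
$$\mathrm E[y(s)]=\sum_{k=0}^n(F_{k-1}+F_k)\,y_k=\frac{1-\mathrm E[\rho_q^n]}2+\sum_{k=-1}^nF_ke_k.\tag{5}$$

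If $n$ is even, the parity cover has every $e_k=0$, so it is optimal.

If $n$ is odd, then $\sum_{k\text{ odd}}e_k=1+\sum_{k\text{ even}}e_k\ge1$. The last sum in (5) is therefore at least $\min_{d\text{ odd}}F_d$. The cover $y^d$ has $e_d=1$ and every other $e_k=0$, so the minimizing $d$ attains this bound.

**Step 4: uniqueness.** Suppose that $n$ is even and $0<p_q<1$ for some $q$. With positive probability all students are blurred. Hence every profile has positive probability, and $F_0,\dots,F_{n-1}>0$. By (5), an optimal cover makes every constraint tight.

Since $\Delta=\operatorname{Var}(p_q)>0$, some $\rho_q$ is positive, and so $F_{-1}+F_n>0$. An optimal cover thus vanishes at a unanimous profile, and tightness forces it to be parity. Finally, an optimal $x$ equals the rule built from its cover in Step 1, because every profile has positive probability. ∎

## 4 Comparing Mechanisms

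Throughout this section, the model is homogeneous and $\lambda\le1$.

### 4.1 Analytic Comparisons

A vanishing workload requires three things at once: rewards for unchecked students, rewards that depend on peers, and report-sensitive checking.

**Corollary 1.** *For $n\ge2$, the optimal workload is at most $2(n-1)\lambda P_{ab}$. In contrast, a DSIC mechanism has workload at least $\lambda P_b$ if any of the following holds.*

1. *No rewards are paid unless the TA is consulted. In this case the workload is at least $W_{\rm PRSS}$.*
2. *Some student's effective reward does not depend on her peers' reports.*
3. *The checking rule is constant.*

*Proof.* The indicator of non-unanimity is a cover. Its mean is at most $(n-1)\Pr[s_1\ne s_2]=2(n-1)P_{ab}$.

In case 1 we have $0\le u_i\le Rx$, so (3) gives $x(a,z)\ge\lambda P_b$ and $x(b,z)\ge\lambda P_a$ for every student. In case 2, let $Rw_l$ be the oscillation of that student's effective reward when she reports $l$. By Lemma 1 and (4), the workload is at least $P_aw_a+P_bw_b\ge\lambda P_b$. In case 3, (1) gives $x\ge\lambda/2\ge\lambda P_b$. ∎

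The optimum is thus at most a fraction $2(n-1)P_{ab}/P_b$ of the workload of any such mechanism. For fixed $n$ and a fixed prior on a binary quality, this fraction tends to zero with the error rates.

**Corollary 2.** *Among panels of at least two students, the optimal workload is smallest for $n=2$, where it equals $2\lambda P_{ab}$. Two students need less TA work than one if and only if $P_{ab}<P_{bb}$.*

*Proof.* For $n\ge2$, we have $V_n\ge\frac12(1-\mathrm E[\rho_q^2])=V_2=\mathrm E[2p_q(1-p_q)]=2P_{ab}$. For $n=1$, the cheapest cover has mean $P_b=P_{ab}+P_{bb}$. ∎

The savings have a price, which no mechanism can avoid.

**Proposition 1.** *Suppose that a mechanism has workload below $c/R$. Then every student is strictly better off than under truthful play if all students skip the work and jointly report a fresh sample $s'$ from the distribution of $s$.*

*Proof.* Let $t'$ be an independent copy of $t$. Then $(s',t)$ and $(s,t')$ have the same distribution. By Lemma 1,
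$$\mathrm E[u_i(s,t)]-\mathrm E[u_i(s',t)]=\mathrm E[u_i(s,t)-u_i(s,t')]\le R\,\mathrm E[x(s)]<c.\qquad∎$$

Below workload $c/R$, every DSIC mechanism therefore places the students in a prisoner's dilemma.

### 4.2 Numerical Comparisons

The table evaluates the workloads of Theorems 1 and 3 for $\Pr[q=a]=0.8$ and $R/c=25$. Accuracy means $\Pr[s_i=q\mid q]$. Accuracy $0.9$ is the example used by Zarkoob et al.

| Accuracy | Mechanism | $n=1$ | $2$ | $3$ | $4$ | $10$ | $n\to\infty$ |
|---|---|---|---|---|---|---|---|
| 0.9 | PRSS | .150 | .167 | .180 | .191 | .237 | .289 |
| 0.9 | Odd dissent | .102 | .070 | .105 | .115 | .174 | .195 |
| 0.99 | PRSS | .085 | .087 | .088 | .089 | .096 | .207 |
| 0.99 | Odd dissent | .054 | .005 | .008 | .010 | .024 | .130 |

The gains are largest for small panels of accurate graders. With two graders of accuracy $0.99$, the workload falls by a factor of about 17.

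## 5 Heterogeneous Signal Distributions

Now let $q\in\{a,b\}$, and let costs and noise models differ. Order the students so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Define indicators $\chi_j(r)$ of the following events:

- for $j=1$, that $r_1$ differs from a fixed most likely value of $s_1$ given $s_{-1}=r_{-1}$;
- for even $j$, that an odd number of $r_1,\dots,r_j$ equal $b$;
- for odd $j\ge3$, that $r_1,\dots,r_j$ are not all equal.

**Theorem 4.** *Suppose that $\lambda_1\le1$, and that $\Pr[s_i=q\mid q]\ge\frac12$ for all $i$ and $q$. Then $x=\sum_j(\lambda_j-\lambda_{j+1})\chi_j$ is the checking rule of a DSIC mechanism whose workload is at most three times the optimum. It is exactly optimal if $n$ is even and $\lambda_{2j-1}=\lambda_{2j}$ for $1\le j\le n/2$.*

*Proof.* For every student $i\le j$, we have $\chi_j(a,z)+\chi_j(b,z)\ge1$. Hence $x$ satisfies (1). Also $x\le\lambda_1\le1$, so Theorem 2 applies.

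We next give two lower bounds on the optimal workload $W^*$. Let student $i$ be sharp, and see $q$, with probability $2\Pr[s_i=q\mid q]-1$. Otherwise she is blurred and sees a fair coin. Let $2A_j$ be the probability that at least one of the first $j$ students is blurred.

Condition on $q$, on the set of blurred students, and on all signals except that of the first blurred student $I$, if there is one. By (1), any feasible rule has conditional mean at least $\lambda_I/2$. Therefore
$$W^*\ge\sum_j\lambda_j(A_j-A_{j-1})=\sum_j(\lambda_j-\lambda_{j+1})A_j.\tag{6}$$
Constraint (1) for student 1 alone gives
$$W^*\ge\lambda_1\sum_z\min_l\Pr[s=(l,z)]=\lambda_1\mathrm E[\chi_1].\tag{7}$$

If the first $j$ students are all sharp, they are unanimous. Otherwise their parity is a fair coin. So $\mathrm E[\chi_j]=A_j$ for even $j$, and $\mathrm E[\chi_j]\le2A_j$ for odd $j\ge3$. By (7) and (6), the workload is at most $W^*+2W^*$. Under the pairing condition, only even $j$ contribute, and the workload equals the bound in (6). ∎

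An efficiently computable formula for the general heterogeneous case is unlikely.

**Proposition 2.** *Computing the optimal workload exactly for arbitrary heterogeneous two-grade instances is #P-hard.*

*Proof.* Bhattacharyya et al. (2023) show that it is #P-hard to compute the total variation distance $T$ between two product distributions $\mu_a,\mu_b$ on a Boolean cube, given their rational marginals. Delete the coordinates with equal marginals, and label the rest so that $a$ is more likely under $\mu_a$ than under $\mu_b$. This leaves $T$ unchanged.

Let $q$ be uniform, let student 1 and the TA observe $q$, and draw the other signals from $\mu_q$. Let $D$ be the product of the denominators of the marginals. Choose costs so that $\lambda_1=1$ and $\lambda_i=\delta=1/(4D)$ for $i>1$.

Then $B=\mathrm E[\chi_1]=(1-T)/2$ is a multiple of $1/(2D)$. By (7) and the feasibility of the rule $\max\{\chi_1,\delta\}$, we have $B\le W^*\le B+\delta$. Rounding $W^*$ down recovers $B$, and hence $T$. ∎

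## 6 More Than Two Grades

Let $Q=\{1,\dots,m\}$, and let the students be homogeneous. Lemma 1 holds unchanged.

### 6.1 Ordered Grades

Suppose that the instructor has chosen a score $S:Q^2\to[0,R/2]$ with *increasing differences*, meaning that $S(l+1,t)-S(l,t)$ is nondecreasing in $t$. A constant minus any convex function of $l-t$ has this property, so absolute and squared error are included.

A mechanism *delivers* $S$ if $u_i(r,t)=S(r_i,t)+h_i(r_{-i},t)$ for some functions $h_i$. Each student then has the incentives she would have if she were always checked and paid $S$. In particular, if $S$ makes truthfulness optimal, the mechanism is robustly DSIC.

Define
$$\varphi(l)=\frac{S(l,m)-S(l,1)}R,\qquad \delta_\tau=\varphi(\tau+1)-\varphi(\tau)\ge0,\qquad G_q(\tau)=\Pr[s_i\le\tau\mid q].$$

**Theorem 5.** *Let $n$ be even, with any prior and any common noise model. Among mechanisms that deliver $S$, the minimum workload is*
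$$\frac12\sum_{\tau=1}^{m-1}\delta_\tau\Big(1-\mathrm E\big[|1-2G_q(\tau)|^n\big]\Big).$$
*It is attained by sorting the reports as $r_{(1)}\le\dots\le r_{(n)}$ and using*
$$x(r)=\sum_{j=1}^{n/2}\big(\varphi(r_{(2j)})-\varphi(r_{(2j-1)})\big).$$

For absolute or squared error, $\varphi$ is affine. The checking probability is then proportional to the length of a shortest perfect matching of the reports.

*Proof.* **Step 1: feasible rules.** We claim that $S$ can be delivered with a checking rule $x$ if and only if, for every student,
$$x(l,z)+x(l',z)\ge|\varphi(l)-\varphi(l')|\quad\text{for all }l,l',z.\tag{8}$$
Extend $S(\cdot,t)$ and $\varphi$ to $[1,m]$ by linear interpolation. The difference $S(l,\cdot)-S(l',\cdot)$ is monotone, so its oscillation is $R|\varphi(l)-\varphi(l')|$. Necessity now follows from Lemma 1, since this difference equals $u_i(l,z,\cdot)-u_i(l',z,\cdot)$.

Conversely, fix $i$ and $z$. By (8), the intervals $[\varphi(l)-x(l,z),\,\varphi(l)+x(l,z)]$ intersect pairwise, and each meets $[\varphi(1),\varphi(m)]$. All these intervals therefore share a point, which equals $\varphi(\gamma)$ for some $\gamma\in[1,m]$. The effective reward $R/2+S(l,t)-S(\gamma,t)$ satisfies Lemma 1.

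**Step 2: the matching rule.** The stated rule can be written as
$$x(r)=\sum_\tau\delta_\tau\,\mathbf 1\big[\#\{i:r_i\le\tau\}\text{ is odd}\big]\le\varphi(m)-\varphi(1)\le1.$$
Changing one report from $l$ to $l'>l$ flips the indicators with $l\le\tau<l'$, which gives (8). Given $q$, the $\tau$-th indicator has mean $\frac12(1-(1-2G_q(\tau))^n)$. Since $n$ is even, the workload is as stated.

**Step 3: the lower bound.** Fix $q$. Write $s_i=g(\theta_i)$, where $g(v)=\min\{l:G_q(l)\ge v\}$ and the $\theta_i$ are independent and uniform on $(0,1)$. Let $I$ maximize $|\theta_i-\frac12|$, and let $M$ be the maximum.

Replacing $\theta_I$ by $1-\theta_I$ preserves the joint distribution, because the signs of the numbers $\theta_i-\frac12$ are fair coins independent of their magnitudes. It changes at most one signal. For any rule satisfying (8), we therefore have
$$\begin{aligned}2\,\mathrm E[x(s)\mid q]&\ge\mathrm E\big[\varphi(g(\tfrac12+M))-\varphi(g(\tfrac12-M))\big]\\&=\sum_\tau\delta_\tau\Pr\big[M>|G_q(\tau)-\tfrac12|\big]=\sum_\tau\delta_\tau\big(1-|1-2G_q(\tau)|^n\big).\end{aligned}$$
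Averaging over $q$ completes the proof. ∎

### 6.2 Unordered Grades

Finally, we optimize over all rewards in a symmetric model with $m\ge3$ and $n\ge2$. The quality is uniform on $Q$. Each grader, including the TA, is sharp and sees $q$ with probability $\rho>0$. Otherwise she is blurred and sees a uniform element of $Q$. In this subsection, let
$$\lambda=\frac{2mc}{(m-1)\rho^2R}.$$
Let $\mathcal U$ be the set of unanimous profiles, and let $\mathcal L$ be the set of non-unanimous profiles in which $n-1$ students agree. If $n=m=3$, we also place in $\mathcal U$ the profiles with three distinct reports.

**Theorem 6.** *In this symmetric model with $\lambda\le1$, the minimum workload of a robustly DSIC mechanism is*
$$W=\tfrac\lambda2\min\big\{1,\ 1-\Pr[s\in\mathcal U]+\Pr[s\in\mathcal L]\big\}.$$
*It is attained either by $x\equiv\lambda/2$, or by the rule that equals $0$ on $\mathcal U$, $\lambda$ on $\mathcal L$, and $\lambda/2$ elsewhere. Every DSIC mechanism has workload at least $W\cdot\max\{\frac12,\ 1-2(n-1)(1-\rho)R/c\}$.*

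*Proof.* Call a set $\{(l,z):l\in Q\}$ a *line*.

**Step 1: the mechanisms.** Consider the score $S(l,t)=\frac{\lambda R}2\mathbf 1[l=t]$. Under it, a student who has seen her signal does best to report it, and effort gains $\frac{\lambda R}2\rho^2\frac{m-1}m=c$. So any mechanism that delivers $S$ is robustly DSIC.

For the constant rule, take $u_i=S$. For the other rule, take
$$u_i(l,z,t)=\tfrac R2+\tfrac{\lambda R}2\big(\mathbf 1[l=t]-\mathbf 1[(t,z)\in\mathcal U]\big).$$
If a line meets $\mathcal U$, it does so once, and its other points lie in $\mathcal L$. The oscillation is then $0$ at the point in $\mathcal U$ and $\lambda R$ at the others. On every other line it is $\lambda R/2$. Lemma 1 applies.

**Step 2: a constraint on adjacent profiles.** Take a robustly DSIC mechanism. Averaging $(x,u)$ over permutations of the grades and of the students preserves the conditions of Lemma 1, the incentive constraints and the workload. We may therefore assume that the mechanism is symmetric.

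Fix $i$, and define
$$v(l,z,q)=\mathrm E[u_i(l,z,t)\mid q],\qquad H(q,l,z)=v(q,z,q)-v(l,z,q).$$
Since $v(l,z,q)-v(l,z,q')=\rho\,(u_i(l,z,q)-u_i(l,z,q'))$, Lemma 1 gives
$$H(q,l,z)+H(l,q,z)\le\rho R\big(x(q,z)+x(l,z)\big).\tag{9}$$
Let $\bar H(q,z)$ be the average of $H(q,l,z)$ over all $l\in Q$. Given $q$ and $z$, the expected reward from truthfulness exceeds that from the constant report $l$ by
$$H(q,l,z)-(1-\rho)\bar H(q,z).\tag{10}$$

Let $\eta$ be the minimum of $H(q,l,z)$ over all $z$ and all $q\ne l$. Then $\bar H\ge\frac{m-1}m\eta$. By symmetry, for each pair $q\neq l$ some $z$ attains $\eta$. Fix $l$, and let the peers report such a $z$ whenever $q\ne l$, and a fixed profile when $q=l$. Averaging (10) over $q$ gives $c\le\rho\frac{m-1}m\eta$, that is, $2\eta\ge\rho R\lambda$. By (9),
$$x(r)+x(r')\ge\lambda\quad\text{for all adjacent }r,r'.$$

**Step 3: minimizing.** Put $f=2x/\lambda-1$. Then $f\ge-1$, and $f(r)+f(r')\ge0$ for adjacent profiles. Hence $f$ has a nonnegative sum over any two or more points of a line.

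Let $\mathcal T$ be the complement of $\mathcal U\cup\mathcal L$. No line meets $\mathcal T$ in exactly one point:

- If the entries of $z$ are all equal, the line misses $\mathcal T$.
- Otherwise, if $n\ge4$, at most one point of the line lies outside $\mathcal T$.
- Otherwise $n=3$, and exactly two points lie in $\mathcal L$. The other $m-2$ lie in $\mathcal T$ if $m\ge4$, and in $\mathcal U$ if $m=3$.

If no student is blurred, then $s\in\mathcal U$. Otherwise, conditional on everything except the first blurred student's signal, $s$ is uniform on a line. It follows that $\mathrm E[f(s)\mathbf 1[s\in\mathcal T]]\ge0$.

By symmetry, $f$ takes a single value $\xi$ on $\mathcal L$. Since $\mathcal L$ contains adjacent profiles, $\xi\ge0$. Every point of $\mathcal U$ has a neighbor in $\mathcal L$, so $f\ge-\min\{1,\xi\}$ on $\mathcal U$. Thus
$$\mathrm E[f(s)]\ge\xi\Pr[\mathcal L]-\min\{1,\xi\}\Pr[\mathcal U]\ge\min\{0,\ \Pr[\mathcal L]-\Pr[\mathcal U]\},$$
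and the workload is at least $W$.

**Step 4: ordinary DSIC.** Let the peers report a fixed $z$. Averaging (10) over $q$ and $l$ and applying (9) gives
$$c\le\rho^2R\,\frac{m-1}{m}\cdot\frac1m\sum_lx(l,z).$$
So $x$ averages at least $\lambda/2$ on every line. The conditioning in Step 3 then shows that the workload is at least $\frac\lambda2(1-\rho^n)$. On the other hand, $W\le\lambda(1-\Pr[\mathcal U])\le\lambda(1-\rho^n)$. This proves the factor $\frac12$.

For the other factor, let each peer imitate the behavior in Step 2, using her own signal in place of $q$. The imitation fails with probability at most $(n-1)(1-\rho)$, and (10) lies in $[-R,R]$. Steps 2 and 3 therefore apply to a DSIC mechanism with $c$ replaced by $c-2(n-1)(1-\rho)R$, whenever this quantity is positive. ∎

## 7 Conclusion

When bounded rewards and spot checks are designed together, peers' reports can save TA work while truthfulness remains a dominant strategy. With two grades, the only constraint on checking is a lower bound on the sum of the probabilities at adjacent report profiles. For homogeneous graders, the cheapest way to meet it is an odd-dissent rule. The same approach gives a matching rule for prescribed scores on ordered grades, and a rule that targets lone dissenters for symmetric unordered grades.

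Several questions remain. For ordered grades, we have not optimized the score itself or solved the case of an odd number of students. For unordered grades, our bounds under ordinary dominance can differ by a factor of two. We have also valued TA checks only for the incentives they create. An instructor who uses them to settle doubtful grades would want to examine the evenly split panels that parity may skip, and it would be useful to know the best trade-off between the two purposes.
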